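\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\threesat}{\textsf{3-SAT}}
\newcommand{\threecnf}{\textsf{3-CNF}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Replacing Clauses by Unit Clauses for Upper Bounding
the \threesat{} Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Boufkhad and Hugel bounded the \threesat{} threshold by $4.500$ in the
standard model, and by $3.509$, $4.623$ and $3.546$ in the models where signs,
occurrences, or both are almost balanced. We give a short self-contained proof
of these four bounds, and in fact obtain $4.45$, $3.43$, $4.57$ and $3.49$.
The proof applies the interpolation method directly to the probability of
satisfiability. No solutions are counted and no function has to be maximized:
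each model ends with one inequality between three numbers, which a pocket
calculator can check. For the standard model, sharper computer-assisted bounds
are known.
\end{abstract}

\section{Introduction}

A random \threecnf{} formula passes abruptly from being almost surely
satisfiable to being almost surely unsatisfiable as its ratio $c$ of clauses to
variables grows. This was seen in experiments, both in the standard model
\cite{MSL} and when all literals occur about equally often \cite{BDIS}. In the
standard model Friedgut \cite{Friedgut} proved that the transition is sharp,
and Carenini \cite{Carenini} that its location converges. In this paper an
upper bound on the threshold is a number $c_0$ such that, for every $c\ge c_0$,
the probability of satisfiability tends to $0$.

A long series of upper bounds comes from the first moment method. Counting all
solutions gives $5.191$ \cite{FP}. Counting only locally extremal ones
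\cite{DB,KKKS}, in formulas with typical numbers of occurrences, led to $4.506$
\cite{DBM} and $4.4898$ \cite{DKMP}. Boufkhad and Hugel \cite{BH} introduced a
finer rule for choosing the counted solutions and applied it to four models.
Their proof maximizes a function of many variables over a polytope. It needs a
Lagrange system, a case analysis of the boundary, and a numerical sweep of the
interior.

A second series comes from the interpolation method of Guerra and Toninelli
\cite{GT}. It was brought to satisfiability by Franz and Leone \cite{FL} and by
Panchenko and Talagrand \cite{PT}, and extended to prescribed degrees in
\cite{FLT,LO}. Here clauses are gradually replaced by constraints on single
variables. Achlioptas and Menchaca-M\'endez \cite{AM} did this for the least
number of violated clauses. The work closest to ours is that of Vorobyev
\cite{Vorobyev}, who obtains $4.268$ in the standard model. He gives an
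exponential weight to violated clauses, expands a logarithm by means of
independent replicas, takes a Poisson number of clauses, and concludes with a
variance bound and a computer evaluation of a sum of $128$ terms. Achlioptas
and Vorobyev \cite{AV} have since reached the value $4.2667\ldots$ predicted by
survey propagation \cite{MMZ}. These two papers do not treat the balanced
models. We do not compete with their constants; our aim is one simple proof of
all four bounds of \cite{BH}.

The proof starts from the following observation. Say that a literal is
\emph{dead} in a satisfiable formula if it is false in every solution. Then
\begin{equation}
\text{a new clause destroys satisfiability if and only if all its literals are
dead.}\label{eq:dead}
\end{equation}
For instance the formula
\[
\{z_1\vee z_2\vee z_3,\ z_1\vee z_2\vee\overline{z_3},\
z_1\vee\overline{z_2}\vee z_4,\ \overline{z_1}\}
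\]
has the solutions $0101$ and $0111$, and its dead literals are $z_1$,
$\overline{z_2}$ and $\overline{z_4}$. If a proportion $x$ of the available
literals are dead, a formula survives a random clause with probability about
$1-x^3$. It survives a random unit clause, inserted with probability $a^2$,
with probability $1-a^2x$. We know nothing about $x$, but the inequality of
arithmetic and geometric means compares these two numbers for all $x$ at once.
So every clause can be traded, at a fixed price, for three optional unit
clauses. A formula made of unit clauses is satisfiable with a probability that
can be written down exactly.

Several ingredients are borrowed. The comparison of one clause with three unit
constraints is the usual one in interpolation, and our Lemma~\ref{lem:local}
has the same shape as inequality (10) of \cite{Vorobyev}. Using a single
parameter $a$ everywhere is the factorized ansatz of Franz, Leone,
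Ricci-Tersenghi and Zecchina \cite{FLRZ}, who derived from it the non rigorous
estimate $4.396$; see \cite{CZ} for related calculations on balanced formulas.
Bayati, Gamarnik and Tetali \cite{BGT} already interpolated the probability of
satisfiability, using frozen variables, in order to prove that a limit exists.
Keeping a reserve of unused occurrences is also standard \cite{BGT,Salez,LO}.
Our simplification is to fix the number of occurrences of every literal and
then to put \emph{all} the remaining randomness inside one probability.
Weights, replicas, Poisson counts and concentration of the number of violated
clauses are then not needed, and the same argument covers every degree
sequence.

Section~\ref{sec:def} describes the models. Section~\ref{sec:replace} carries
out the replacement of clauses and states the resulting bounds, which are
computed in Section~\ref{sec:eval}. The appendices contain the routine passage
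from configurations to formulas.

\section{Definitions and Notations}\label{sec:def}

There are $n$ variables and $m\ge1$ clauses. A \emph{degree sequence} gives
each variable $v$ a number $p_v$ of labelled positive occurrences and a number
$q_v$ of labelled negative occurrences, with $\sum_v(p_v+q_v)=3m$. A random
\emph{configuration} puts these occurrences in positions $1,\dots,3m$ in
uniformly random order. Its $i$th clause consists of positions $3i-2$, $3i-1$
and $3i$. A random \emph{legal formula} is obtained by conditioning on every
clause having three distinct variables, and forgetting the labels.

\subsection{The Four Models}

A model at ratio $c$ is a probability distribution $(d_{p,q})$ on pairs of non
negative integers under which $N=p+q$ has mean $3c$. We say that degree
sequences, one for each $n$, \emph{follow} the model if $m/n\to c$ and if, for
every $(p,q)$, the proportion of variables with $(p_v,q_v)=(p,q)$ tends to
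$d_{p,q}$. The models of \cite{BH} are the following.
\begin{description}
\item[Standard:] $N$ is Poisson and, given $N$, $p$ is binomial with parameters
$N$ and $1/2$.
\item[Almost Balanced Signs:] $N$ is Poisson and $|p-q|\le1$, the two choices
being equally likely when $N$ is odd.
\item[Almost Balanced Occurrences:] $N\in\{\lfloor3c\rfloor,\lfloor3c\rfloor+1\}$
and, given $N$, $p$ is binomial with parameters $N$ and $1/2$.
\item[Almost Balanced Signs and Occurrences:]
$p=q\in\{\lfloor3c/2\rfloor,\lfloor3c/2\rfloor+1\}$.
\end{description}
In each case the condition $\E N=3c$ determines the distribution.

\subsection{Hybrid Formulas}

Fix a degree sequence and a number $0<a<1$, and put
\[
s=1-a^2,\qquad \lambda=-\ln s,\qquad b=-2\ln(1-a^3)\enspace.
\]
Draw a configuration and, independently, \emph{mark} each position with
probability $a^2$, the marks being mutually independent. For non negative
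integers $t,u$ with $3t+u\le3m$, the \emph{hybrid formula} $\Phi(t,u)$
consists of
\begin{enumerate}
\item the first $t$ clauses of the configuration;
\item for each marked position among the last $u$, the unit clause formed by
the literal in that position.
\end{enumerate}
The $R=3m-3t-u$ occurrences in the middle positions form the \emph{reserve}.
Let $P(t,u)$ be the probability that $\Phi(t,u)$ is satisfiable.

\section{Replacement of Clauses}\label{sec:replace}

The probability that we want to bound is $P(m,0)$. At the other extreme,
$\Phi(0,3m)$ is satisfiable exactly when no variable has both a marked positive
occurrence and a marked negative one. Hence
\begin{equation}
P(0,3m)=\prod_v\left(s^{p_v}+s^{q_v}-s^{p_v+q_v}\right)\enspace.\label{eq:units}
\end{equation}
We now compare the two. There is nothing to bound if $P(m,0)=0$, so assume
$P(m,0)>0$. Then $P(t,u)\ge s^uP(m,0)>0$, and we may define
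\[
f(t,u)=\ln P(t,u),\qquad \ell(t,u)=f(t,u)-f(t,u+1)\enspace,
\]
the second quantity for $R\ge1$. It is the cost of one optional unit clause.

\subsection{Adding One Clause}

\begin{lemma}\label{lem:local}
If $R\ge1$ then $0\le\ell(t,u)\le\lambda$. If $R\ge3$ then
\[
f(t+1,u)\le f(t,u)-3\ell(t,u)+b+\frac{3}{s^3R}\enspace.
\]
\end{lemma}

\begin{proof}
Reveal the occurrences in the first $3t$ positions, and the occurrences and
marks in the last $u$ positions. This determines $\Phi(t,u)$. The reserve is
still in uniformly random order, and its marks are still independent. When
$\Phi(t,u)$ is satisfiable, let $X$ be the proportion of occurrences in the
reserve whose literal is dead. Put
$x=\E[X\mid\Phi(t,u)\text{ is satisfiable}]$, so that $0\le x\le1$.

Going from $u$ to $u+1$ adds, with probability $a^2$, a unit clause drawn
uniformly from the reserve. By \eqref{eq:dead},
\[
e^{-\ell(t,u)}=\frac{P(t,u+1)}{P(t,u)}=1-a^2x\enspace,
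\]
which proves the first claim.

Going from $t$ to $t+1$ adds a clause made of three occurrences drawn from the
reserve without replacement. Three draws with replacement are all dead with
probability $X^3$, and they contain a repetition with probability at most
$3/R$. So three draws without replacement are all dead with probability at
least $X^3-3/R$. By \eqref{eq:dead} and the convexity of the cube on $[0,1]$,
\[
\frac{P(t+1,u)}{P(t,u)}\le1-x^3+\frac3R\enspace.
\]
Two uses of the inequality of arithmetic and geometric means give
\begin{equation}
(1-x^3)(1-a^3)^2\le\left(1-\frac{x^3+2a^3}{3}\right)^3\le(1-a^2x)^3\enspace.
\label{eq:amgm}
\end{equation}
In other words $1-x^3\le B$, where $B=e^{b-3\ell(t,u)}$. Since $B\ge s^3$, we
have $\ln(B+3/R)\le\ln B+3/(s^3R)$, and the second claim follows.\qed
\end{proof}

\subsection{Replacing All Clauses}

Lemma~\ref{lem:local} involves three times the cost of the next unit clause,
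while a trade involves the costs of the next three. The difference telescopes
when we average over consecutive values of $u$.

\begin{proposition}\label{prop:main}
For every $0<a<1$ there is a constant $C$ such that, for every degree sequence,
a random configuration is satisfiable with probability at most
\[
\frac{e^{C\sqrt m}}{(1-a^3)^{2m}}
\prod_v\left(s^{p_v}+s^{q_v}-s^{p_v+q_v}\right),\qquad\text{where }s=1-a^2\enspace.
\]
\end{proposition}

\begin{proof}
Since $f(t,u+3)=f(t,u)-\ell(t,u)-\ell(t,u+1)-\ell(t,u+2)$,
Lemma~\ref{lem:local} gives, for $R\ge3$,
\begin{equation}
\begin{split}
f(t+1,u)-f(t,u+3)\le b+\frac{3}{s^3R}
&+\bigl[\ell(t,u+1)-\ell(t,u)\bigr]\\
&+\bigl[\ell(t,u+2)-\ell(t,u)\bigr]\enspace.
\end{split}\label{eq:trade}
\end{equation}
Let $w=\lceil\sqrt m\,\rceil$ and $T=m-w\ge0$, and for $0\le t\le T$ define
\[
g(t)=\frac1w\sum_{j=0}^{w-1}f\bigl(t,3(T-t)+j\bigr)\enspace.
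\]
For $t<T$, average \eqref{eq:trade} over $u=3(T-t-1)+j$ with $0\le j<w$. For
these values $R=3w+3-j\ge\max(3,w)$. The left side averages to $g(t+1)-g(t)$.
The sums of the two brackets telescope, and are at most $\lambda$ and
$2\lambda$ because $0\le\ell\le\lambda$. Thus
\[
g(t+1)-g(t)\le b+\frac{3s^{-3}+3\lambda}{w}\enspace.
\]
At the two ends, $\ell\le\lambda$ and $P(m,0)\le P(T,0)$ give
\[
f(m,0)\le f(T,0)\le g(T)+\lambda w,\qquad g(0)\le f(0,3m)+3\lambda w\enspace.
\]
Adding up, we get
\[
f(m,0)\le f(0,3m)+bm+(3s^{-3}+3\lambda)\frac mw+4\lambda w\enspace.
\]
The last two terms are $O(\sqrt m)$, and \eqref{eq:units} completes the
proof.\qed
\end{proof}

\subsection{Summary of Results}

\begin{table}
\centering
\caption{Upper bounds on the threshold.}\label{tab:results}
\renewcommand{\arraystretch}{1.2}\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
model & standard & almost balanced & almost balanced & almost balanced signs\\
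 & & signs & occurrences & and occurrences\\
\hline
Boufkhad and Hugel \cite{BH} & $4.500$ & $3.509$ & $4.623$ & $3.546$\\
\hline
$c_0$ (this paper) & $4.45$ & $3.43$ & $4.57$ & $3.49$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Take one of the four models at a ratio $c\ge c_0$, with $c_0$ as in
Table~\ref{tab:results}.
\begin{enumerate}
\item For degree sequences following the model, a random configuration is
satisfiable with probability at most $e^{-\Omega(n)}$.
\item The same holds for a random legal formula.
\item For $c\ge4.45$, a formula with $\lfloor cn\rfloor$ independent uniform
clauses is satisfiable with probability tending to $0$. The clauses may consist
of three independent literals, or of three literals on distinct variables.
\end{enumerate}
\end{theorem}

The first statement is proved in the next section. The other two are deduced
from it in Appendices~\ref{app:legal} and~\ref{app:indep}.

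\section{Evaluation of the Bound}\label{sec:eval}

\subsection{Expression of the Exponent}

In this section expectations refer to a pair $(p,q)$ with distribution
$(d_{p,q})$. Every factor of the product in Proposition~\ref{prop:main} lies in
$(0,1]$. We may therefore keep only the variables whose pair $(p_v,q_v)$
belongs to a given finite set, let $n\to\infty$, and then let the set grow.
This yields
\begin{equation}
L:=\limsup_{n\to\infty}\frac1n\ln P(m,0)\le
bc+\E\ln\left(s^p+s^q-s^{p+q}\right)\enspace.\label{eq:exponent}
\end{equation}
Put $r=\sqrt s$. Then $s^p+s^q-s^{p+q}=r^N(r^{p-q}+r^{q-p}-r^N)$. Since
$\E N=3c$ and the logarithm is concave,
\begin{equation}
L\le-\gamma c+\ln\left(\E\left[r^{p-q}+r^{q-p}\right]-\E r^N\right),
\qquad\text{where }e^\gamma=\frac{(1-a^3)^2}{r^3}\enspace.\label{eq:jensen}
\end{equation}
So we need an upper bound $U(c)$ on $\E[r^{p-q}+r^{q-p}]$ and a lower bound
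$V(c)$ on $\E r^N$. Let $\kappa=(r+1/r)/2$, which is greater than $1$.
\begin{enumerate}
\item When $p$ is binomial given $N$, we have $\E[r^{p-q}+r^{q-p}]=2\E\kappa^N$
and we take $U(c)=2e^{3c(\kappa-1)}$. This is exact for Poisson $N$. For almost
balanced occurrences, write $3c=k+\theta$ with $k=\lfloor3c\rfloor$; then
$\E\kappa^N=\kappa^k(1+\theta(\kappa-1))\le e^{(k+\theta)(\kappa-1)}$.
\item For almost balanced signs, $r^{p-q}+r^{q-p}$ equals $2$ if $N$ is even
and $2\kappa$ if $N$ is odd. The second case has probability
$(1-e^{-6c})/2\le1/2$, so we take $U(c)=1+\kappa$.
\item When $p=q$ we take $U(c)=2$.
\item For Poisson $N$ we take the exact value $V(c)=e^{-3c(1-r)}$. In the other
two models we take $V(c)=r^{3c}$, which is a lower bound by convexity of
$N\mapsto r^N$.
\end{enumerate}

\subsection{Reduction to a Single Ratio}

In all cases $U(c)=Ae^{\mu c}$ and $V(c)=e^{-\nu c}$, where $A\ge2$, $\mu\ge0$
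and $\nu>0$ do not depend on $c$. So \eqref{eq:jensen} gives $L\le h(c)$ with
\[
h(c)=-\gamma c+\ln\bigl(U(c)-V(c)\bigr)
=(\mu-\gamma)c+\ln\left(A-e^{-(\mu+\nu)c}\right)\enspace.
\]
The function $h$ is concave on $[0,\infty)$, and $h(0)=\ln(A-1)\ge0$. Hence
$h(c)\le(c/c_0)\,h(c_0)$ for all $c\ge c_0$. It is therefore enough to find,
for each model, one value of $r$ for which $h(c_0)<0$, that is,
\begin{equation}
U(c_0)<V(c_0)+e^{\gamma c_0}\enspace.\label{eq:final}
\end{equation}

\subsection{Choice of the Parameter}

Equality holds in \eqref{eq:amgm} when $x=a$, so one may think of $a$ as a
guess for the proportion of dead occurrences. Every guess gives a valid bound,
and two of them suffice:
\[
\begin{array}{llll}
r=0.9: &\quad a^2=0.19, &\quad e^\gamma=1.153938\ldots, &\quad\gamma>0.14318\enspace;\\
r=0.85: &\quad a^2=0.2775, &\quad e^\gamma=1.187062\ldots, &\quad\gamma>0.17148\enspace.
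\end{array}
\]
The corresponding values of $\kappa$ are $181/180$ and $689/680$.

\begin{table}
\centering
\caption{Verification of inequality \eqref{eq:final}.}\label{tab:check}
\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{5pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
model & standard & almost balanced & almost balanced & almost balanced signs\\
 & & signs & occurrences & and occurrences\\
\hline
$r$ & $0.9$ & $0.85$ & $0.9$ & $0.85$\\
$U(c)$ & $2e^{c/60}$ & $1369/680$ & $2e^{c/60}$ & $2$\\
$V(c)$ & $e^{-0.3c}$ & $e^{-0.45c}$ & $0.9^{3c}$ & $0.85^{3c}$\\
$c_0$ & $4.45$ & $3.43$ & $4.57$ & $3.49$\\
\hline
$V(c_0)\ge$ & $0.2631$ & $0.2136$ & $0.2358$ & $0.1823$\\
$e^{\gamma c_0}\ge$ & $1.8910$ & $1.8007$ & $1.9238$ & $1.8193$\\
\hline
$V(c_0)+e^{\gamma c_0}\ge$ & $2.1541$ & $2.0143$ & $2.1596$ & $2.0016$\\
$U(c_0)\le$ & $2.1540$ & $2.0133$ & $2.1583$ & $2$\\
\hline
\end{tabular}
\end{table}

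The last two rows of Table~\ref{tab:check} show that \eqref{eq:final} holds in
each model. Thus $L<0$ for every $c\ge c_0$, which is the first statement of
Theorem~\ref{thm:main}.\qed

\section{Conclusion}

The four bounds of \cite{BH} follow from one inequality,
Proposition~\ref{prop:main}, which holds for every degree sequence. We gave up
some precision to keep the calculation short: we used the same $a$ for all
occurrences, and we replaced the series \eqref{eq:exponent} by the closed form
\eqref{eq:jensen}. In the standard model, a random choice of this parameter
leads to the much sharper bounds of \cite{Vorobyev,AV}. It would be interesting
to know how close to them one can come with a calculation that can still be
checked by hand.

\begin{thebibliography}{99}

\bibitem{MSL}
Mitchell, D., Selman, B., Levesque, H.:
Hard and easy distributions of SAT problems.
In: Proceedings of AAAI (1992) 459--465

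\bibitem{BDIS}
Boufkhad, Y., Dubois, O., Interian, Y., Selman, B.:
Regular random $k$-SAT: properties of balanced formulas.
J. Autom. Reasoning \textbf{35} (2005) 181--200

\bibitem{Friedgut}
Friedgut, E.:
Sharp thresholds of graph properties, and the $k$-SAT problem (with an appendix
by J.~Bourgain).
J. Amer. Math. Soc. \textbf{12} (1999) 1017--1054

\bibitem{Carenini}
Carenini, G.:
Electronic Colloquium on Computational Complexity, Report 229 (2026)

\bibitem{FP}
Franco, J., Paull, M.:
Probabilistic analysis of the Davis Putnam procedure for solving the
satisfiability problem.
Discrete Appl. Math. \textbf{5} (1983) 77--87

\bibitem{DB}
Dubois, O., Boufkhad, Y.:
A general upper bound for the satisfiability threshold of random $r$-SAT
formulae.
J. Algorithms \textbf{24} (1997) 395--420

\bibitem{KKKS}
Kirousis, L.M., Kranakis, E., Krizanc, D., Stamatiou, Y.C.:
Approximating the unsatisfiability threshold of random formulas.
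Random Struct. Algorithms \textbf{12} (1998) 253--269

\bibitem{DBM}
Dubois, O., Boufkhad, Y., Mandler, J.:
Typical random 3-SAT formulae and the satisfiability threshold.
In: Proceedings of SODA (2000) 126--127. Full version: arXiv:cs/0211036

\bibitem{DKMP}
D\'{\i}az, J., Kirousis, L., Mitsche, D., P\'erez-Gim\'enez, X.:
On the satisfiability threshold of formulas with three literals per clause.
Theoret. Comput. Sci. \textbf{410} (2009) 2920--2934

\bibitem{BH}
Boufkhad, Y., Hugel, T.:
Non uniform selection of solutions for upper bounding the 3-SAT threshold.
In: Proceedings of SAT (2010). arXiv:1002.1636

\bibitem{GT}
Guerra, F., Toninelli, F.L.:
The thermodynamic limit in mean field spin glass models.
Comm. Math. Phys. \textbf{230} (2002) 71--79

\bibitem{FL}
Franz, S., Leone, M.:
Replica bounds for optimization problems and diluted spin systems.
J. Stat. Phys. \textbf{111} (2003) 535--564

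\bibitem{PT}
Panchenko, D., Talagrand, M.:
Bounds for diluted mean-fields spin glass models.
Probab. Theory Related Fields \textbf{130} (2004) 319--336

\bibitem{FLT}
Franz, S., Leone, M., Toninelli, F.L.:
Replica bounds for diluted non-Poissonian spin systems.
arXiv:cond-mat/0307367 (2003)

\bibitem{LO}
Lelarge, M., Oulamara, M.:
Replica bounds by combinatorial interpolation for diluted spin systems.
J. Stat. Phys. \textbf{173} (2018) 917--940

\bibitem{AM}
Achlioptas, D., Menchaca-M\'endez, R.:
Unsatisfiability bounds for random CSPs from an energetic interpolation method.
In: Proceedings of ICALP, LNCS 7391 (2012) 1--12

\bibitem{Vorobyev}
Vorobyev, F.:
An upper bound of 4.268 for the random 3-SAT satisfiability threshold.
arXiv:2610.10599 (2026)

\bibitem{AV}
Achlioptas, D., Vorobyev, F.:
The random $k$-SAT threshold is at most the survey propagation prediction.
arXiv:2611.40512 (2026)

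\bibitem{MMZ}
Mertens, S., M\'ezard, M., Zecchina, R.:
Threshold values of random $K$-SAT from the cavity method.
Random Struct. Algorithms \textbf{28} (2006) 340--373

\bibitem{FLRZ}
Franz, S., Leone, M., Ricci-Tersenghi, F., Zecchina, R.:
Exact solutions for diluted spin glasses and optimization problems.
arXiv:cond-mat/0103328 (2001)

\bibitem{CZ}
Castellana, M., Zdeborov\'a, L.:
Adversarial satisfiability problem.
arXiv:1011.1273 (2010)

\bibitem{BGT}
Bayati, M., Gamarnik, D., Tetali, P.:
Combinatorial approach to the interpolation method and scaling limits in sparse
random graphs.
Ann. Probab. \textbf{41} (2013) 4080--4115

\bibitem{Salez}
Salez, J.:
The interpolation method for random graphs with prescribed degrees.
arXiv:1404.6647 (2014)

\end{thebibliography}

\appendix

\section*{Appendices}

Boufkhad and Hugel refer to \cite{BDIS,DKMP} for the passage from
configurations to formulas. We include proofs, by standard arguments, so that
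Theorem~\ref{thm:main} is self-contained.

\section{Legal Formulas}\label{app:legal}

To prove the second statement it suffices to show that a configuration is legal
with probability $e^{-o(n)}$. Let $\Delta=\max_v(p_v+q_v)$. Since $m/n\to c$
and $\E N=3c$, for each $\varepsilon>0$ there is an $M$ such that, for large
$n$, the variables with $p_v+q_v\le M$ carry all but $\varepsilon n$
occurrences. Hence $\Delta=o(n)$, and the following switching argument is
enough.

\begin{lemma}
If $m\ge8\Delta$, a random configuration is legal with probability at least
$\frac12e^{-4\Delta}$.
\end{lemma}

\begin{proof}
The \emph{defect} of a clause is $3$ minus its number of distinct variables.
The defect of a configuration is the sum of the defects of its clauses, and
$Z_k$ denotes the number of configurations of defect $k$. The defect is at most
the number of pairs of positions that share both a clause and a variable, so
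its mean is at most $3m(\Delta-1)/(3m-1)\le\Delta$. By Markov's inequality, at
least half of all configurations have defect at most $2\Delta$.

Take a configuration of defect $k$, with $1\le k\le2\Delta$. Choose an
occurrence $o$ whose variable is repeated in its clause; there are at least $k$
choices. That clause has at most two variables, and at most $k$ clauses have
positive defect. So at least $m-2\Delta-k\ge m/2$ clauses have defect $0$ and
share no variable with it. Choose an occurrence $o'$ in one of them, and swap
$o$ and $o'$. The new configuration has defect $k-1$.

To undo the swap, there are at most $3m$ choices for $o'$. There are then at
most $2\Delta$ choices for $o$, because its variable appears in one of the two
other positions of the clause now containing $o'$. Therefore
$k\cdot\frac{3m}{2}\,Z_k\le6m\Delta\,Z_{k-1}$. By induction
$Z_k\le Z_0(4\Delta)^k/k!$ for $k\le2\Delta$, and so
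$\frac12(3m)!\le\sum_{k\le2\Delta}Z_k\le e^{4\Delta}Z_0$.\qed
\end{proof}

\section{Independent Clauses}\label{app:indep}

Let $m=\lfloor cn\rfloor$ and draw the $3m$ literals independently and
uniformly. Given its degree sequence, the formula is a random configuration
with the labels forgotten. The numbers of occurrences of any four fixed
distinct literals converge in distribution to independent Poisson variables of
mean $3c/2$. By Chebyshev's inequality, for each $(p,q)$ the proportion of
variables with $(p_v,q_v)=(p,q)$ thus tends in probability to the value
$d_{p,q}$ of the standard model.

Realize the formulas for all $n$ on one probability space. Every subsequence
has a further subsequence along which these countably many limits hold almost
surely. Along it, the probability of satisfiability given the degree sequence
tends to $0$ almost surely, by the first statement of Theorem~\ref{thm:main}.
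By bounded convergence the unconditional probability tends to $0$ along this
further subsequence, and hence along the whole sequence.

Finally, clauses on distinct variables are obtained by conditioning on an event
of probability $\bigl((1-1/n)(1-2/n)\bigr)^m$, which tends to $e^{-3c}>0$. This
proves the third statement of Theorem~\ref{thm:main}.\qed

\end{document}
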